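# TREK-IDENTIFIED EFFECTS ARE COMPUTABLE IN POLYNOMIAL TIME WITH ANY NUMBER OF WELL-MEASURED, WELL-CONDITIONED LATENT VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent-subgraph criterion of Sturma and Drton identifies causal effects in a linear model from a witness made of instruments, proxies and a separating set of latent nodes. Finding a witness is NP-hard, and the known algorithms enumerate the separating set. We show that well-conditioned effects can be computed without finding a witness.

Fix $k,\kappa,\rho$. Assume that the latent correlation matrix of the latent-subgraph model has condition number at most $\kappa$, which is automatic for independent latent factors. Assume also that in each step of the criterion at most $k$ canonical correlations between instruments and proxies are below $\rho$. Then a deterministic algorithm computes the effects from the covariance matrix to accuracy $\varepsilon$. On $n$ nodes it takes time $n^{O(k+\kappa^3\rho^{-1}\log(k+2))}$, times a polynomial in $\log(1/\varepsilon)$ and in the logarithm of a given bound on the numerical scale. The graph is arbitrary, and the separating sets may have any size.

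The algorithm solves a semidefinite relaxation of the search for a witness. The relaxation is not integral at any fixed degree, and finding a witness stays NP-hard under our assumptions. Nevertheless every feasible point returns the true effect. The proof rests on a sum-of-squares certificate, of degree independent of the dimension, that a bounded idempotent of trace $k$ has rank at most $k$.

## 1. Introduction

**1.1. Identification through latent separators.** In a linear causal model with latent variables, one wants to recover the effects between observed variables from their covariance matrix. The half-trek criterion [3] does so with instruments that are uncorrelated with the error of the target equation. The latent-factor half-trek criterion [4] allows confounded instruments, provided that the confounding passes through $m$ independent latent factors and can be removed with $m$ proxies. The latent-subgraph criterion of Sturma and Drton [2] extends this to arbitrarily structured latent variables. We call the sets of instruments, proxies and separating latent nodes a *witness*. Once a witness is known, the effects solve a linear system.

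**1.2. The question.** There are two obstacles to finding a witness.

The first is the choice of the separating set. The algorithms of [2, 4] enumerate it, so $m$ appears in the exponent of their running time. Without a bound on $m$, checking the criterion of [4] is NP-complete.

The second is a two-commodity path packing, which [2] solves by integer programming. Sturma and Drton conjectured that its linear relaxation suffices, which would have given polynomial time for bounded $m$. The paper [1] refutes the conjecture with an eight-node instance and proves that the packing problem is NP-hard.

Both obstacles concern the witness, whereas the quantity of interest is the effect. The instance of [1] hints that the two can be separated. It has no integral packing, yet the $2\times2$ path matrix that the packing was meant to certify is triangular with nonzero diagonal. We therefore ask whether a convex relaxation can return the correct effect without being integral, and with no bound on $m$.

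**1.3. Results.** It can, and only the *weakly measured* latent directions have to be bounded in number.

The terms in the theorem are defined in Section 2. Briefly, a witness is *good* if at most $k$ of its $m$ canonical correlations between instruments and proxies are below $\rho$, and it is nondegenerate at numerical scale $b$. The number $b$ enters the running time only through $\log b$.

**Theorem 1.1.** *Fix an integer $k\ge0$ and rationals $\kappa\ge1$ and $0<\rho\le1$. There are a constant $K$, an integer*
$$d=O\big(k+\kappa^3\rho^{-1}\log(k+2)\big)\tag{1}$$
*with an absolute implied constant, and a deterministic algorithm with the following properties.*

*The input is a directed graph on $n$ observed and latent nodes, integers $b\ge2$ and $1\le r\le n$, a rational $\varepsilon\in(0,1]$ and a rational symmetric matrix $\hat\Sigma$. On inputs of length $\ell$ the algorithm takes time $Kn^{O(d)}\ell^{O(1)}$. It outputs a set $S^*$ of observed nodes and vectors $\hat\lambda_v$ for $v\in S^*$.*

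*Let $\theta$ be any parameter with latent condition number at most $\kappa$ and scale at most $b$, whose covariance matrix satisfies $\|\hat\Sigma-\Sigma\|\le\varepsilon(nb)^{-Kr}$. Then:*

*(a) for every $v\in S^*$, the vector $\hat\lambda_v$ is within $\varepsilon$ of the true vector of semi-direct effects into $v$;*

*(b) $S^*$ contains every node that is solved within $r$ rounds by witnesses that are good at $\theta$, whatever their size.*

The theorem allows cycles, edges between latent nodes, and edges from observed to latent nodes. For the latent-factor graphs of [4] the latent condition number is always $1$. If $m\le k$, the condition involving $\rho$ is empty, so for bounded $\kappa$ the case of bounded separating sets is included. For fixed $r$, polynomially many Gaussian samples suffice (Corollary 4.2).

Section 5 shows that the algorithm does not work by finding a witness. Finding one is NP-hard already for $k=0$, $\kappa=1$ and $\rho=1/3$. Moreover, at every fixed degree the relaxation is feasible on some graphs that have no witness.

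**1.4. Earlier work.** Hochsprung et al. [5] strengthen the criterion of [4], again with a combinatorial search. Hollering, Misra and Sturma [6] find all identifying formulas up to a prescribed degree in quasi-polynomial time. The determinantal formula of a witness, however, has degree growing with $m$. We know of no earlier polynomial-time method that computes the effects in Theorem 1.1 when $m$ is unbounded.

The rank bound behind every witness is trek separation [7]. Our relaxation belongs to the hierarchy of Lasserre and Parrilo [8, 9], and turning a low-degree proof of identifiability into an estimator is the strategy surveyed in [10]. The difficulty here is that the usual proof of the rank bound expands a determinant of order $m+1$.

Lemma 3.3 replaces that determinant. Its case $k=0$ is a low-degree version of Kaplansky's principle that a nonzero idempotent has positive trace [11, 12]. The anticommutation argument in its proof is adapted from Avron, Seiler and Simon [13].

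**1.5. What is not claimed.** The algorithm computes effects at a given covariance matrix. It does not decide generic identifiability, and it does not output a rational formula. Outside latent-factor graphs, the bound $\kappa$ is an assumption on unobserved quantities, and part (a) needs it too. We do not claim to cover the extensions in [5]. The exponent (1) is too large for the algorithm to be practical as it stands.

## 2. The semidefinite program

**2.1. Models and witnesses.** We follow the setting of [2]. Let $G=(V,D)$ be a directed graph without loops, where $V=\mathcal O\sqcup\mathcal L$ consists of observed and latent nodes and $n=|V|$. The model is $X=\Lambda^\top X+\xi$. Here $\Lambda$ is supported on $D$, and the noise $\xi$ is centred with positive diagonal covariance $\Phi$. The matrix of *semi-direct effects* is
$$\bar\Lambda=\Lambda_{\mathcal{OO}}+\Lambda_{\mathcal{OL}}(I-\Lambda_{\mathcal{LL}})^{-1}\Lambda_{\mathcal{LO}}.$$
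A *parameter* is a pair $\theta=(\Lambda,\Phi)$ for which $I-\Lambda_{\mathcal{LL}}$ and $I-\bar\Lambda$ are invertible.

Deleting all edges that leave observed nodes gives the *latent subgraph* $G_{\rm lat}$. The variables of its model are
$$\eta_{\mathcal L}=(I-\Lambda_{\mathcal{LL}})^{-\top}\xi_{\mathcal L},\qquad \eta_{\mathcal O}=\Lambda_{\mathcal{LO}}^\top\eta_{\mathcal L}+\xi_{\mathcal O}=(I-\bar\Lambda)^\top X_{\mathcal O}.$$
Put $\Sigma=\operatorname{Var}X_{\mathcal O}$ and $\Omega=\operatorname{Var}\eta_{\mathcal O}$. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

The *latent condition number* of $\theta$ is the condition number of the correlation matrix of $\eta_{\mathcal L}$. It equals $1$ if there are no edges between latent nodes. The *scale* of $\theta$ is $\max(\|\Sigma\|,\|I-\bar\Lambda\|,\|\Omega^{-1}\|)$.

For $v\in\mathcal O$, let $P=P(v)$ be the set of observed nodes with a nontrivial directed path to $v$ whose interior is latent. Put $\lambda_v=\bar\Lambda_{P,v}$, so that $X_v=\lambda_v^\top X_P+\eta_v$. Let $\operatorname{an}(w)$ be the set of observed ancestors of $w$, including $w$.

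A pair $(H_1,H_2)$ of latent sets *separates* an observed set $Y$ from an observed set $Y'$ if the following holds. Whenever two directed paths of $G_{\rm lat}$ start at the same node and end in $Y$ and $Y'$ respectively, the first meets $H_1$ or the second meets $H_2$. Paths may be trivial, so separated sets are disjoint.

**Definition 2.1.** Let $Y,Z\subseteq\mathcal O\setminus\{v\}$, $H_1,H_2\subseteq\mathcal L$ and $m=|H_1|+|H_2|$. The tuple $(Y,Z,H_1,H_2)$ is a *witness* for $v$ at $\theta$ if

- $(H_1,H_2)$ separates $Y$ from $Z\cup\{v\}$;
- $\Omega_{YZ}$ has rank $m$;
- some $\gamma\in\mathbb R^{Y\times P}$ satisfies $\gamma^\top\Omega_{YZ}=0$ and $\gamma^\top\operatorname{Cov}(\eta_Y,X_P)=I$.

Its *canonical correlations* $\rho_1\ge\dots\ge\rho_m$ are the nonzero singular values of $\Omega_{YY}^{-1/2}\Omega_{YZ}\Omega_{ZZ}^{-1/2}$. The witness is *good* if at most $k$ of them are below $\rho$, none is below $1/b$, and $\gamma$ can be chosen with $\|\gamma\|\le b$.

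It is *available* for a set $S\subseteq\mathcal O$ of solved nodes if $Z\subseteq S$ and $(H_1,H_2)$ separates $Y\cup\operatorname{an}(Y\setminus S)$ from $Z\cup\{v\}$.

A tuple satisfying the latent-subgraph criterion [2, Definition 3.4] is a witness at generic $\theta$. Indeed, it has the separation property and $|Z|=m$, and the square matrix $(\operatorname{Cov}(\eta_Y,X_P)\ \ \Omega_{YZ})$ is generically invertible [2, equation (3.1) and Theorem 6.4]. Availability restates the hypothesis on previously solved nodes in [2, Theorem 3.5]. The triples $(Y,Z,H)$ of [4] are the case $H_1=\emptyset$, $H_2=H$.

Let $S_0=\{v:P(v)=\emptyset\}$. Obtain $S_t$ from $S_{t-1}$ by adding every node that has a good witness available for $S_{t-1}$. The nodes of $S_r$ are *solved within $r$ rounds*. Availability is preserved when $S$ grows.

**2.2. The program.** Fix $S\subseteq\mathcal O$, a node $v\notin S$ and an integer $0\le m\le n$. Let $U=(X_{\mathcal O},\eta_S)$ and $M=\operatorname{Var}U$. The matrix $M$ is determined by $\Sigma$ and the vectors $\lambda_w$ with $w\in S$. The coordinate $X_w$ of $U$ has *support* $\operatorname{an}(w)$, and the coordinate $\eta_w$ has support $\{w\}$. We write $M_{\cdot P}$ and $M_{\cdot v}$ for the columns belonging to $X_P$ and $X_v$.

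The data of the program are a symmetric approximation $\hat M$ of $M$ and a tolerance $\delta\in[0,1/2]$. Its unknowns are

- indicators $y_x,z_x$ for $x\in V$, and $\bar y_h,\bar z_h$ for $h\in\mathcal L$;
- matrices $A,B,C$ with one row for each coordinate of $U$, and with $m$, $m$ and $|P|$ columns.

Write $A=(A_1\ A_2)$ and $B=(B_1\ B_2)$, where $A_2$ and $B_2$ have $\min(k,m)$ columns. The constraints are:

(i) every indicator $t$ satisfies $t^2=t$; moreover $z_v=1$, and $y_xz_x=0$ for all $x\in V$;

(ii) $y_x(1-\bar y_h)=z_x(1-\bar z_h)=0$ whenever $h\in\mathcal L$ and either $h=x$ or $h\to x$; moreover $\sum_{h\in\mathcal L}(\bar y_h-y_h+\bar z_h-z_h)=m$;

(iii) $(1-y_u)A_{s\cdot}=0$, $(1-y_u)C_{s\cdot}=0$ and $(1-z_u)B_{s\cdot}=0$ whenever $u$ is in the support of the coordinate $s$;

(iv) $\|A\|,\|B\|,\|C\|\le b^2$, and $A_1^\top\hat MA_1\preceq\frac2\rho I$, $B_1^\top\hat MB_1\preceq\frac2\rho I$;

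(v) $\|A^\top\hat MB-I\|\le\delta$, $\|C^\top\hat MB\|\le\delta$ and $\|C^\top\hat M_{\cdot P}-I\|\le\delta$.

Here $\|F\|\le c$ stands for $c^2I-F^\top F\succeq0$. Each matrix inequality $F\succeq0$ is entered as the equation $F=\Theta^\top\Theta$, with a fresh matrix of unknowns $\Theta$ having $n$ rows. Thus (i)–(v) is a system of polynomial equations of degree at most four in $O(n^2)$ unknowns.

A *$\tau$-solution of degree $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ such that
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[fq]=0\ \text{ for every equation }q=0,\qquad \tilde{\mathbb E}[f^2]\ge-\tau\|f\|^2,$$
for all $f$ for which the degrees permit. Here $\|f\|$ is the Euclidean norm of the coefficients. The $0$-solutions form the feasible set of a semidefinite program of size $n^{O(d)}$. The *estimate* of a solution is the vector $\tilde{\mathbb E}[C^\top\hat M_{\cdot v}]$.

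**Lemma 2.2.** *Let $\theta$ have scale at most $b$, and let $\|\hat M-M\|\le\delta b^{-4}$. Suppose that $v$ has a good witness available for $S$, with $|H_1|+|H_2|=m$. Then (i)–(v) has a real solution with all coordinates at most $b^2+2/\rho$ in absolute value.*

*Proof.* Put $\bar Y=Y\cup\operatorname{an}(Y\setminus S)$. Let $y_x=1$ exactly when $G_{\rm lat}$ has a path from $x$ to $\bar Y$ that avoids $H_1$. Let $\bar y_h=1$ exactly when $y_h=1$ or $h\in H_1$. Define $z$ and $\bar z$ in the same way from $Z\cup\{v\}$ and $H_2$. Availability gives (i), and (ii) holds by construction.

The singular value decomposition gives $\alpha\in\mathbb R^{Y\times m}$ and $\beta\in\mathbb R^{Z\times m}$ with
$$\alpha^\top\Omega_{YZ}\beta=I,\qquad \alpha^\top\Omega_{YY}\alpha=\beta^\top\Omega_{ZZ}\beta=\operatorname{diag}(1/\rho_i).$$
Since $\Omega\succeq I/b$ and $\rho_i\ge1/b$, both matrices have norm at most $b$.

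Write $\alpha^\top\eta_Y$, $\beta^\top\eta_Z$ and $\gamma^\top\eta_Y$ as $A^\top U$, $B^\top U$ and $C^\top U$, by substituting $\eta_w=X_w-\lambda_w^\top X_{P(w)}$ for $w\in Y\setminus S$. This multiplies norms by at most $b$, and (iii) holds by the definition of $\bar Y$. With $M$ in place of $\hat M$, the three matrices in (v) vanish and the two quadratic forms in (iv) are at most $I/\rho$. Passing to $\hat M$ changes each of them by at most $\delta$. The matrices $\Theta$ can be taken to be square roots padded with zero rows. □

## 3. Every feasible point gives the effect

Write $F\equiv F'$ if every entry of $F-F'$ is a sum of polynomial multiples of the equations. For symmetric polynomial matrices, write $\vdash F\succeq F'$ if $F-F'\equiv\Theta^\top\Theta$ for some polynomial matrix $\Theta$. Such an identity is a *certificate*. Its *degree* is the largest degree of a term in it. Its *size* is the sum of the squared coefficients of $\Theta$.

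Certificates may use the true parameter in their coefficients, because the algorithm never has to find them. In this section $K$ denotes constants that depend only on $k,\kappa,\rho$.

**Theorem 3.1.** *There are $d$ as in (1) and $K$ with the following property. Let $\theta$ have latent condition number at most $\kappa$ and scale at most $b$, where $b\ge2$. Let $0<\delta\le1/2$ and $\|\hat M-M\|\le\delta b^{-4}$. Then for every $p\in P$ and both signs,*
$$\vdash\ \pm\big(C^\top\hat M_{\cdot v}-\lambda_v\big)_p\le(nb)^K\delta,$$
*with a certificate of degree at most $d$ and size at most $(nb/\delta)^K$.*

*Consequently the estimate of any $\tau$-solution of degree $d$ has error at most $(nb)^K\delta+\tau(nb/\delta)^K$ in each coordinate. If instead $\hat M=M$ and $\delta=\tau=0$, the estimate equals $\lambda_v$.*

No witness is assumed to exist, and $\theta$ need not be generic.

**3.1. Rules for certificates.** Certified inequalities $F\succeq0$ are preserved by sums, congruences, Kronecker products and traces. For $c>0$, call a polynomial matrix $F$ *$c$-bounded* if $\vdash F^\top F\preceq c^2I$. This property is invariant under $\equiv$. A constant matrix of norm at most $c$ is $c$-bounded. A diagonal matrix $\Pi$ with $\Pi^2\equiv\Pi$ is $1$-bounded.

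Let $J$ be the isometric embedding of $\wedge^j\mathbb R^N$ into $(\mathbb R^N)^{\otimes j}$. The matrix of $j\times j$ minors of an $N\times N$ matrix $F$ is $\wedge^jF=J^\top F^{\otimes j}J$, and $(\wedge^jF)J^\top=J^\top F^{\otimes j}$. The same holds for rectangular matrices, with the two appropriate embeddings.

**Lemma 3.2.** *Let $F$ be $c$-bounded and let $F'$ be $c'$-bounded.*

*(a) $F^\top$ is $c$-bounded, $F+F'$ is $(c+c')$-bounded, and $FF'$ and $F\otimes F'$ are $cc'$-bounded.*

*(b) If $F$ is square, then $\vdash\pm\frac12(F+F^\top)\preceq cI$.*

*(c) If $\vdash W\succeq0$, then $\vdash jJ^\top(W\otimes I^{\otimes(j-1)})J\preceq(\operatorname{tr}W)I$.*

*For products, the degrees of the certificates add. For sums, one takes their maximum. The other rules at most double the degree.*

*Proof.* Parts (a) and (b) follow from $F\otimes F'=(F\otimes I)(I\otimes F')$ and the identities
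$$\begin{aligned}
c^2(c^2I-FF^\top)&=(c^2I-FF^\top)^2+F(c^2I-F^\top F)F^\top,\\
c^2c'^2I-(FF')^\top FF'&=F'^\top(c^2I-F^\top F)F'+c^2(c'^2I-F'^\top F'),\\
(c+c')^2I-(F+F')^\top(F+F')&=\tfrac{c+c'}{c}(c^2I-F^\top F)+\tfrac{c+c'}{c'}(c'^2I-F'^\top F')\\
&\qquad+\tfrac1{cc'}(c'F-cF')^\top(c'F-cF'),\\
2c^2I\pm c(F+F^\top)&=(cI\pm F)^\top(cI\pm F)+(c^2I-F^\top F).
\end{aligned}$$
Part (c) is linear in $W$, so it suffices to take $W=ss^\top$ for a polynomial vector $s$. The left side is then the quadratic form $\omega\mapsto\|\iota_s\omega\|^2$, where $\iota_s$ is contraction with $s$. The identity $\|s\|^2\|\omega\|^2-\|\iota_s\omega\|^2=\|s\wedge\omega\|^2$ is the required certificate. □

**3.2. Trace controls rank in low degree.** The next lemma is the main step. The dimension $N$ does not appear in its degree bound.

**Lemma 3.3.** *Let $k\ge0$ be an integer, $c\ge1$ and $\sigma>0$. Let $Q$ be an $N\times N$ polynomial matrix such that*
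$$Q\text{ is }c\text{-bounded},\qquad Q^2-Q\text{ is }\sigma\text{-bounded},\qquad \vdash\operatorname{tr}Q\le k+\sigma,$$
*all with certificates of degree $O(1)$. Then*
$$\vdash\ \|\wedge^{k+1}Q\|_F^2\le KN^{k+2}\sigma$$
*in degree $O(k+c\log(k+2))$, where $K$ depends only on $k$ and $c$.*

*Proof.* Put $j=k+1$ and $c_1=(2c+1)^2$.

*Step 1: a polynomial.* There is a polynomial $g$ of degree $O(c\log(k+2))$ that is a square and satisfies
$$g(0)=1,\qquad g(1)=0,\qquad g\le1\text{ on }[0,c_1],\qquad g\le\tfrac1{2j}\text{ on }[1,c_1].$$
To construct it, let $T_l$ denote the Chebyshev polynomials. Put $l_0=\lceil\sqrt{c_1}\rceil$, $l=\lceil\sqrt{c_1}\ln(4j)\rceil$ and $g=(g_0g_1)^2$, where
$$g_0(x)=T_{l_0}\Big(1-2x\sin^2\frac{\pi}{4l_0}\Big),\qquad g_1(x)=T_l\Big(\frac{c_1+1-2x}{c_1-1}\Big)\Big/\,T_l\Big(\frac{c_1+1}{c_1-1}\Big).$$
Both factors equal $1$ at $0$ and have absolute value at most $1$ on $[0,c_1]$. Moreover $g_0(1)=\cos(\pi/2)=0$, and $|g_1|\le2e^{-2l/\sqrt{c_1}}\le1/(2j)$ on $[1,c_1]$.

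By Lukács's theorem [14, Theorem 1.21.1], a polynomial of even degree that is nonnegative on $[a,a']$ equals $s^2+(x-a)(a'-x)t^2$, with neither term of larger degree. Hence
$$1-g=s_0^2+x(c_1-x)t_0^2,\qquad \tfrac1{2j}-g=s_1^2+(x-1)(c_1-x)t_1^2.\tag{2}$$

*Step 2: identities for idempotents.* Put
$$F=Q^\top Q,\qquad Q_+=Q+Q^\top-I,\qquad Q_-=Q-Q^\top,\qquad W=I-g(F).$$
For two noncommutative polynomials in $Q$ and $Q^\top$, write $\approx$ if they agree after reduction by $Q^2\to Q$ and $(Q^\top)^2\to Q^\top$. These reductions shorten words. So the difference is a linear combination of words of no greater length, each containing a factor $Q^2-Q$ or its transpose. All polynomials below depend only on $k$ and $c$ and have degree $O(\deg g)$. By Lemma 3.2(a), each such difference is therefore $K\sigma$-bounded in degree $O(\deg g)$.

Direct expansion gives
$$Q_+^2\approx I-Q_-^2=I+Q_-^\top Q_-,\qquad Q_+Q_-\approx-Q_-Q_+,\qquad QQ_+^2\approx Q_+^2Q\approx QF,\qquad FQ\approx F.$$
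Thus $Q_+^2$ commutes with $Q$ and $Q^\top$ up to $\approx$, and
$$Q\,g(Q_+^2)\approx Q\,g(F).\tag{3}$$

*Step 3: three inequalities for $W$.* We claim that
$$\vdash W\succeq0,\qquad \vdash\operatorname{tr}W\le k+KN\sigma,\qquad \vdash QWQ^\top\succeq\big(1-\tfrac1{2j}\big)QQ^\top-K\sigma I.\tag{4}$$

The first follows from (2), since $F(c_1I-F)=Q^\top(c_1I-QQ^\top)Q$.

For the second, write $\approx$ between scalars whose difference is the trace of a $K\sigma$-bounded matrix. Since $g(1)=0$, we have $g(x)=(1-x)h(x)$ for a polynomial $h$. With $H=h(Q_+^2)$,
$$\operatorname{tr}\big(Q_+g(Q_+^2)\big)\approx\operatorname{tr}(Q_+Q_-^2H)\approx-\operatorname{tr}(Q_-Q_+Q_-H)=-\operatorname{tr}(Q_+Q_-HQ_-)\approx-\operatorname{tr}(Q_+Q_-^2H).$$
Hence $\operatorname{tr}(Q_+g(Q_+^2))\approx0$. Also $WQ\approx W$, because $g(0)=1$ and $FQ\approx F$. Using (3), we obtain
$$\operatorname{tr}g(Q_+^2)\approx\operatorname{tr}\big((Q+Q^\top)g(Q_+^2)\big)\approx2\operatorname{tr}\big(Qg(F)\big)\approx2\operatorname{tr}Q-2\operatorname{tr}W.$$
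The left side is a sum of squares, since $g$ is a square. The second inequality now follows from Lemma 3.2(b) and the hypothesis on $\operatorname{tr}Q$.

For the third, (2) and (3) give
$$QWQ^\top-\big(1-\tfrac1{2j}\big)QQ^\top\approx Q\Big[s_1(Q_+^2)^2+t_1(Q_+^2)\,Q_-^\top(c_1I-Q_+^2)Q_-\,t_1(Q_+^2)\Big]Q^\top.$$
The right side is certified positive semidefinite, because $Q_+$ is symmetric and $(2c+1)$-bounded. Lemma 3.2(b) handles the difference between the two sides. This proves (4).

*Step 4: exterior powers.* Let $Q'=\wedge^jQ$. Apply Lemma 3.2(c) to $W$, and multiply by $Q'$ on the left and by $Q'^\top$ on the right:
$$\vdash\ (\operatorname{tr}W)\,Q'Q'^\top\succeq jJ^\top\big(QWQ^\top\otimes(QQ^\top)^{\otimes k}\big)J.$$
Insert the third inequality of (4) and take traces. We have $J^\top(QQ^\top)^{\otimes j}J=Q'Q'^\top$ and $j(1-\frac1{2j})=k+\frac12$. Since $Q$ is $c$-bounded, we get
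$$\vdash\ (\operatorname{tr}W)\|Q'\|_F^2\ge\big(k+\tfrac12\big)\|Q'\|_F^2-KN^j\sigma.$$
On the other hand, the second inequality of (4) gives
$$\vdash\ (\operatorname{tr}W)\|Q'\|_F^2\le(k+KN\sigma)\|Q'\|_F^2.$$
Subtract, and use $\vdash\|Q'\|_F^2\le N^jc^{2j}$ in the error term. This proves the stated bound. Step 4 adds only $O(j)$ to the degree. □

**3.3. Proof of Theorem 3.1.** We build an almost idempotent matrix from the unknowns and the true parameter, and apply Lemma 3.3 to it. Replacing $k$ by $\min(k,m)$, assume that $k\le m$. All certificates in Steps 1–3 have degree $O(1)$.

*Step 1: separation as matrix identities.* Rescaling latent variables changes none of $\Sigma$, $\bar\Lambda$, $\Omega$. So assume that $\operatorname{Var}\eta_h=1$ for all $h\in\mathcal L$. Put
$$\Psi=\Phi_{\mathcal L}^{1/2}(I-\Lambda_{\mathcal{LL}})^{-1},\qquad \Gamma=\Lambda_{\mathcal{LO}},\qquad\text{so that}\quad \Omega=\Gamma^\top\Psi^\top\Psi\Gamma+\Phi_{\mathcal O}.$$
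The matrix $\Psi^\top\Psi$ is the latent correlation matrix. Its eigenvalues average to $1$, so $\|\Psi\|,\|\Psi^{-1}\|\le\sqrt\kappa$. The entry $(h,x)$ of $\Psi^{-1}$ vanishes unless $h=x$ or $h\to x$.

Let $N=2|\mathcal L|$, and define the $N\times N$ matrices
$$T=\begin{pmatrix}\Psi^{-\top}&-I\\0&\Psi^{-1}\end{pmatrix},\qquad T^{-1}=\begin{pmatrix}\Psi^\top&\Psi^\top\Psi\\0&\Psi\end{pmatrix},$$
$$\Pi=\operatorname{diag}(y_{\mathcal L},\,1-\bar z),\qquad \Pi'=\operatorname{diag}(1-\bar y,\,z_{\mathcal L}).$$
The diagonal blocks of $\Pi T\Pi'$ vanish by (ii), and its upper right block vanishes by (i). Together with the count in (ii), this gives
$$\Pi T\Pi'\equiv0,\qquad \operatorname{tr}\Pi+\operatorname{tr}\Pi'\equiv N-m.\tag{5}$$

Consider polynomial matrices with rows indexed by $\mathcal O$. Call $\alpha$ a *left* matrix if $\operatorname{diag}(y_{\mathcal O})\alpha\equiv\alpha$, and call $\beta$ a *right* matrix if $\operatorname{diag}(z_{\mathcal O})\beta\equiv\beta$. Write $U=\Xi^\top\eta_{\mathcal O}$, so that $M=\Xi^\top\Omega\Xi$. Column $s$ of $\Xi$ vanishes outside the support of $s$. Hence $\Xi A$ and $\Xi C$ are left, while $\Xi B$ and the unit vector $e_v$ are right.

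For left $\alpha$ and right $\beta$, put
$$\mathsf L(\alpha)=\big((\Gamma\alpha)^\top\ \ 0\big)T^{-1}=(\Psi\Gamma\alpha)^\top(I\ \ \Psi),\qquad \mathsf R(\beta)=\begin{pmatrix}0\\ \Gamma\beta\end{pmatrix}.$$
Then
$$\mathsf L(\alpha)T\Pi'\equiv0,\qquad \Pi\,\mathsf R(\beta)\equiv0,\qquad \mathsf L(\alpha)\mathsf R(\beta)\equiv\alpha^\top\Omega\beta.\tag{6}$$
The first two relations follow from (ii). The third holds because $\alpha^\top\Phi_{\mathcal O}\beta\equiv0$ by (i).

*Step 2: the idempotent.* Put $\alpha_1=\Xi A_1$, $\beta_1=\Xi B_1$ and $\Delta=\mathsf L(\alpha_1)\mathsf R(\beta_1)-I$. Define
$$E_1=\Pi,\qquad E_2=\mathsf R(\beta_1)(I-\Delta)\mathsf L(\alpha_1),\qquad E_3=T\Pi'T^{-1},$$
$$Q=(I-E_3)(I-E_2)(I-E_1).$$
By (5) and (6), $E_1E_2\equiv E_1E_3\equiv E_2E_3\equiv0$. Also $E_1^2\equiv E_1$ and $E_3^2\equiv E_3$, while
$$E_2-E_2^2=\mathsf R(\beta_1)(I-\Delta)\Delta^2\,\mathsf L(\alpha_1),\qquad \operatorname{tr}E_2=m-k-\operatorname{tr}\Delta^2.$$
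It follows that $E_1Q\equiv E_3Q\equiv0$ and $E_2Q\equiv(E_2-E_2^2)(I-E_1)$. In the expansion of $\operatorname{tr}Q$, every product of two or three of the $E_i$ vanishes after a cyclic rotation. Therefore
$$Q^2-Q\equiv-(I-E_3)(E_2-E_2^2)(I-E_1),\qquad \operatorname{tr}Q\equiv k+\operatorname{tr}\Delta^2.\tag{7}$$

*Step 3: bounds that do not depend on $n$ or $b$.* By (iv), (v) and Lemma 3.2, the matrices
$$A^\top MB-I,\qquad C^\top MB,\qquad C^\top M_{\cdot P}-I\tag{8}$$
are $2\delta$-bounded. By (6), so is $\Delta$.

Let $M_0=(\Psi\Gamma\Xi)^\top\Psi\Gamma\Xi$, and note that $M_0\preceq M$. We have
$$\begin{aligned}\tfrac3\rho I-A_1^\top M_0A_1={}&\big(\tfrac2\rho I-A_1^\top\hat MA_1\big)+\delta b^{-4}(b^4I-A_1^\top A_1)\\&+A_1^\top(\hat M+\delta b^{-4}I-M_0)A_1+\big(\tfrac1\rho-\delta\big)I.\end{aligned}$$
Each term on the right is certified positive semidefinite. Thus $\Psi\Gamma\alpha_1$ is $\sqrt{3/\rho}$-bounded, and the same holds for $\Psi\Gamma\beta_1$.

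Consequently $\mathsf L(\alpha_1)$ is $\sqrt{6\kappa/\rho}$-bounded, $\mathsf R(\beta_1)$ is $\sqrt{3\kappa/\rho}$-bounded, and $E_2$ is $9\kappa/\rho$-bounded. Since $\|T\|\le2\sqrt\kappa$ and $\|T^{-1}\|\le2\kappa$, the matrix $E_3$ is $4\kappa^{3/2}$-bounded. In view of (7), the matrix $Q$ satisfies the hypotheses of Lemma 3.3 with
$$c=50\kappa^3/\rho,\qquad \sigma=4nc\,\delta^2.$$

*Step 4: a determinant of order $k+1$.* Call a polynomial matrix *moderate* if it is $(nb)^K$-bounded, and *small* if it is $(nb)^K\delta$-bounded. The case $j=1$ of Lemma 3.2(c) gives $\vdash F^\top F\preceq\|F\|_F^2I$ for every $F$. So Lemma 3.3 shows that $\wedge^{k+1}Q$ is small, in the degree (1).

Fix $p\in P$, and let $C_p$ be the corresponding column of $C$. Put
$$\alpha_2=\Xi\,(A_2\ \ C_p),\qquad \beta_2=(\Xi B_2\ \ e_v),\qquad f=C_p^\top\Xi^\top\Omega e_v.$$
The scale bound gives $\|M\|\le b^4$ and $\Omega_{vv}\le b^4$. Hence $\Psi\Gamma\Xi$ and $\Psi\Gamma e_v$ have norm at most $b^2$, and $\mathsf L(\alpha_2)$ and $\mathsf R(\beta_2)$ are moderate. By (6),
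$$\mathsf L(\alpha_2)\,Q\,\mathsf R(\beta_2)\equiv\alpha_2^\top\Omega\beta_2-(\alpha_2^\top\Omega\beta_1)(I-\Delta)(\alpha_1^\top\Omega\beta_2).$$
By (8), the factor $\alpha_2^\top\Omega\beta_1$ is small, and the whole right side differs by a small matrix from a moderate matrix of the form
$$\begin{pmatrix}I_k&*\\0&f\end{pmatrix}.$$
The Leibniz expansion therefore shows, in degree $O(k+1)$, that $\det(\mathsf L(\alpha_2)Q\mathsf R(\beta_2))-f$ is small. By the Cauchy–Binet formula, this determinant equals
$$\big(\wedge^{k+1}\mathsf L(\alpha_2)\big)\big(\wedge^{k+1}Q\big)\big(\wedge^{k+1}\mathsf R(\beta_2)\big),$$
which is small. Hence $f$ is small.

The structural equation of $v$ gives $M_{\cdot v}=M_{\cdot P}\lambda_v+\Xi^\top\Omega e_v$. Thus
$$(C^\top\hat M_{\cdot v}-\lambda_v)_p=C_p^\top(\hat M-M)_{\cdot v}+\big((C^\top M_{\cdot P}-I)\lambda_v\big)_p+f.$$
Since $\|\lambda_v\|\le2b$, all three terms are small. Lemma 3.2(b) gives the required certificates.

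*Step 5: size, and the exact case.* The matrix $\Theta$ of the final certificate is built in at most $K$ steps from matrices of dimension at most $Kn^K$. Each step adds, multiplies, stacks, rearranges or takes Kronecker products of matrices, or multiplies by a scalar of magnitude at most $(nb/\delta)^K$. The constant matrices that enter are $J$, $M$, $\hat M$, $\Psi^{\pm1}$, $\Psi\Gamma\Xi$, $\Psi\Gamma e_v$, $\Xi^\top\Omega e_v$, $\lambda_v$, and square roots of positive semidefinite expressions in them. Their entries are at most $(nb)^K$ in absolute value. So the size is at most $(nb/\delta)^K$, after enlarging $K$.

Applying a $\tau$-solution to the certificates gives the error bound. If $\delta=0$, the matrices in (v) are $\delta'$-bounded for every $\delta'>0$, which is all that the proof uses about (v). Letting $\delta'\to0$ gives the last assertion. □

## 4. The algorithm

Semidefinite feasibility cannot be assumed to be exactly decidable in polynomial time; see [16] for the issues that arise with sums of squares. This is why Theorem 3.1 bounds the size of its certificates and treats $\tau$-solutions.

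**Lemma 4.1.** *For rational data and rational $\tau>0$, one can do one of the following in time polynomial in $n^d$, the input length and $\log(1/\tau)$: compute a $\tau$-solution of degree $d$, or report correctly that (i)–(v) has no real solution with coordinates bounded by $b^2+2/\rho$.*

*Proof.* The equality conditions define a rational affine space of moment vectors, which we parametrize by Gaussian elimination. In it, consider the convex set of $\tau$-solutions whose moments are bounded by $(b^2+2/\rho)^d+1$. Testing a rational matrix for positive semidefiniteness gives an exact separation oracle for this set.

If a real solution as described exists, the set contains a ball of radius $\min(\tau,1)n^{-O(d)}$ in the affine space, centred at the moment vector of that solution. The ellipsoid method [15, Theorem 3.2.1] finds a point of the set, or shows that its volume is too small to contain such a ball, in the stated time. □

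*Proof of Theorem 1.1.* Let $K_1$ be an integer for which Theorem 3.1 holds. Choose an integer $K$ with $42n^2b^6(nb)^{K_1}\le(nb)^K$ for all $n\ge1$ and $b\ge2$. Put $\varepsilon_t=\varepsilon(nb)^{K(t-r)}$, and start with $S=S_0$.

In round $t=1,\dots,r$, form $\hat M$ from $\hat\Sigma$ and the estimates $\hat\lambda_w$, $w\in S$. Set
$$\delta=14nb^6\varepsilon_{t-1}\le\tfrac12,\qquad \tau=\delta\,(\delta/nb)^{K_1}.$$
For each $v\notin S$, apply Lemma 4.1 for all $m\le n$. If a $\tau$-solution is found, let $\hat\lambda_v$ be its estimate, rounded to within $\delta$ in each coordinate. At the end of the round, add all such nodes to $S$. The output $S^*$ is the final $S$. The rounding keeps all bit lengths polynomial, so the running time is as stated.

Fix $\theta$ as in the theorem. We show by induction that after round $t$ every estimate has error at most $\varepsilon_t$, and that $S\supseteq S_t$.

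We have $M=F^\top\Sigma F$ with $F=(I\ \ (I-\bar\Lambda)_{\cdot S})$ and $\|F\|\le2b$. At the start of round $t$, the estimated matrix $\hat F$ satisfies $\|\hat F-F\|\le\sqrt n\,\varepsilon_{t-1}\le1$. Hence
$$\|\hat M-M\|\le9b^2\varepsilon_{t-1}+5b^2\sqrt n\,\varepsilon_{t-1}\le\delta b^{-4}.$$
By Theorem 3.1, every new estimate has error at most $3n(nb)^{K_1}\delta\le\varepsilon_t$. By Lemmas 2.2 and 4.1, every node that has a good witness available for $S$ is added. This completes the induction and proves (a) and (b). □

**Corollary 4.2.** *Fix $k,\kappa,\rho$ and $r$. Let the noise be Gaussian, and let $\theta$ have latent condition number at most $\kappa$ and scale at most $b$. Then conclusions (a) and (b) of Theorem 1.1 hold with probability at least $0.99$, using time and a number of independent samples polynomial in $n$, $b$ and $1/\varepsilon$.*

*Proof.* The empirical second-moment matrix of $s$ samples satisfies $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2n^2b^2/s$. Apply Markov's inequality and round $\hat\Sigma$ to a rational matrix. □

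## 5. Controls

This section checks that the hypothesis on canonical correlations does not bound $m$, and that it does not make the search for a witness easy.

**5.1. The hypothesis is a signal-to-noise condition.** Consider a latent-factor graph with latent variances $1$, and a witness $(Y,Z,\emptyset,H)$. Write $\Gamma_Y=\Lambda_{H,Y}$ and $\Omega_{YY}=\Gamma_Y^\top\Gamma_Y+N_Y$, and define $\Gamma_Z$ and $N_Z$ likewise.

**Proposition 5.1.** *If $\Gamma_YN_Y^{-1}\Gamma_Y^\top\succeq sI$ and $\Gamma_ZN_Z^{-1}\Gamma_Z^\top\succeq sI$ for some $s>0$, then all canonical correlations of the witness are at least $s/(1+s)$.*

*Proof.* With $F=\Gamma_YN_Y^{-1}\Gamma_Y^\top$, we have $\Gamma_Y\Omega_{YY}^{-1}\Gamma_Y^\top=F(I+F)^{-1}\succeq\frac s{1+s}I$. The same holds for $Z$. So both factors in
$$\Omega_{YY}^{-1/2}\Omega_{YZ}\Omega_{ZZ}^{-1/2}=(\Gamma_Y\Omega_{YY}^{-1/2})^\top(\Gamma_Z\Omega_{ZZ}^{-1/2})$$
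have $|H|$ singular values that are at least $\sqrt{s/(1+s)}$. □

The exponent also improves when the correlations decay. If $\kappa=1$ and $\rho_i\ge(m+1-i)/m$, take $k=\lceil\sqrt m\rceil$ and $\rho=k/m$. Then (1) is $O(\sqrt m\log m)$, whereas enumeration has exponent of order $m$.

**5.2. Finding a good witness is NP-hard.** Take a 3-CNF formula with $q\ge1$ clauses. Two distinct occurrences of literals *conflict* if they are complementary or lie in the same clause. We build a latent-factor graph from the formula.

The observed nodes are $p$, $v$, and two nodes $u_o,w_o$ for each occurrence $o$. The only edge between observed nodes is $p\to v$. For each clause there is a latent *clause node*, whose children are $p$, $v$, and the nodes $u_o,w_o$ of that clause. The remaining latent nodes form *blocks*, each consisting of $|\mathcal O|+1$ nodes with the same children:

- one block whose children are all the $u_o$;
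- one block whose children are $v$ and all the $w_o$;
- for each ordered conflicting pair $(o,o')$, one block with children $u_o$ and $w_{o'}$.

All noise variances are $1$, and so are the weights of $p\to v$ and of the edges leaving clause nodes. If there are $e$ edges leaving blocks, each has weight $1/e$. The blocks then contribute a matrix of norm at most $1$ to $\Omega$. The latent condition number is $1$, and the scale is at most some $b\ge q+1$ that is polynomial in $q$. Note that $S_0=\mathcal O\setminus\{v\}$.

**Theorem 5.2.** *If the formula is satisfiable, then $v$ has a witness that is available for $S_0$ and good for $k=0$, $\rho=1/3$. Conversely, every witness for $v$ has $m=q$ and yields a satisfying assignment in polynomial time.*

*Proof.* Choose a true occurrence in each clause. Let $Y$ consist of $p$ and the chosen $u_o$, let $Z$ consist of the chosen $w_o$, let $H_1=\emptyset$, and let $H_2$ be the set of clause nodes. No two chosen occurrences conflict, so separation holds. The cross-covariance of the chosen $u_o$ and $w_o$ is $I$, and both variance matrices are at most $3I$. So all $q$ canonical correlations are at least $1/3$. We may take $\gamma=e_p-\sum e_{u_o}$, with the sum over the chosen occurrences.

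Conversely, take any witness. Since $m=\operatorname{rank}\Omega_{YZ}\le|\mathcal O|$, no block has children in both $Y$ and $Z\cup\{v\}$. In particular $Y$ contains no $w_o$.

Let $H$ be the set of clause nodes with a child in $Y$. They are parents of $v$, so $|H|\le m$. As $\Omega_{YZ}=\Lambda_{H,Y}^\top\Lambda_{H,Z}$ has rank $m$, we get $|H|=m$, and $\Lambda_{H,Z}$ has full row rank. Hence $\Lambda_{H,Y}\gamma=0$. The condition $\operatorname{Cov}(\gamma^\top\eta_Y,X_p)=1$ now forces $p\in Y$ and $\gamma_p=1$. So $H$ contains every clause node, and $m=q$.

Since $\Lambda_{H,Y}\gamma=0$, each clause has an occurrence $o$ with $u_o\in Y$. Then $Z$ contains neither $p$ nor any $u_o$. By full row rank, each clause has an occurrence $o'$ with $w_{o'}\in Z$. No such $o$ conflicts with any such $o'$. Thus $o=o'$ within each clause, and the selected literals are consistent. □

**5.3. The relaxation is not integral.**

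**Theorem 5.3.** *For every $d$ there is a model as in Section 5.2 in which $v$ has no witness, although the program with $S=S_0$, $k=0$, $\rho=1/3$, $m=q$, $\hat M=M$ and $\delta=0$ has a $0$-solution of degree $d$.*

*Proof.* For every $d'$ there is an unsatisfiable 3-CNF formula whose Boolean equations and clause equations have a $0$-solution of degree $d'$ [17, 18]. Let $s_o$ be the polynomial of degree at most three which says that $o$ is the first true occurrence in its clause. Modulo those equations, in bounded degree, we have $s_o^2=s_o$, the $s_o$ of each clause sum to $1$, and $s_os_{o'}=0$ for conflicting occurrences.

Substitute as follows, setting all other indicators to $0$.

- On observed nodes, $y_p=z_v=1$ and $y_{u_o}=z_{w_o}=s_o$.
- On clause nodes, $y=\bar y=\bar z=1$.
- On the first block, $y=\bar y=1$. On the second block, $z=\bar z=1$.
- On the block of $(o,o')$, $y=\bar y=s_o$ and $z=\bar z=s_{o'}$.

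The columns of $A$ and $B$ belonging to a clause are $\sum s_oe_{u_o}$ and $\sum s_oe_{w_o}$, summed over its occurrences. Put $C=e_p-\sum_os_oe_{u_o}$.

Then (i)–(iii) hold modulo the equations of the formula, and the matrices in (v) vanish. Also $A^\top A=B^\top B=I$ and $C^\top C=q+1$. The covariance matrix $M_u$ of all the $u_o$ is at most $5I$, and $6I-A^\top MA=A^\top(6I-M_u)A$, with $A$ restricted to those rows. The same holds for $B$. So every matrix $\Theta$ can be taken to be constant or linear in the $s_o$. Composing with the solution of degree $d'=3d+O(1)$ proves the theorem. □

Once $d$ exceeds an absolute constant, Theorem 3.1 shows that every $0$-solution in these examples returns the true effect, although none is a mixture of witnesses.

## 6. What remains open

**6.1. Many weak proxies.** We do not know whether the exponent must grow with $1/\rho$. A running time polynomial in $n$, $1/\rho$, $b$ and $1/\varepsilon$ would be the natural next goal. For graphs with edges between latent nodes, we also do not know whether the assumption on $\kappa$ can be removed.

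**6.2. Generic identifiability.** Our certificates use norm bounds, so they say nothing about ill-conditioned parameters. They do not settle whether a polynomial-time test on the graph alone can be sound for rational identifiability and also accept every graph accepted by the latent-subgraph criterion.

## 7. Verification

The proofs above have not been machine-checked, and none relies on a computation. Theorem 1.1 uses two external results, Lukács's theorem and the ellipsoid method. The invertibility result of [2] is used only to show that tuples satisfying the criterion are witnesses at generic parameters. The lower bounds of [17, 18] are used only in Theorem 5.3.
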